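# What the grey box is worth: evaluation complexity of nonconvex finite-max problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free methods for minimizing a maximum of $m$ smooth functions usually call a grey box, which reports the value of every subfunction. We study how many more calls are needed when only the maximum is reported. The setting is global minimization over a cube of fixed dimension $n$, by randomized methods with exact values. The subfunctions may be nonconvex and have bounded gradients and Lipschitz Hessians. For accuracies $\varepsilon\le c\,m^{-6}$, the grey box needs $\Theta(\varepsilon^{-n/3})$ calls. We prove that removing it multiplies this number by a factor between $m^{(n+1)/(n+5)-o(1)}$ and $m^{n/(n+2)+o(1)}$. The factor is $m^{1/3+o(1)}$ on the line and $m^{3/7+o(1)}$ in the plane, where the exponent comes from point–line incidence geometry. The exact exponent for $n\ge3$ remains open.

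## 1 Introduction

We consider the global minimization problem
$$\min_{x\in[0,1]^n}f(x),\qquad f(x)=\max_{i=1,\dots,m}f_i(x),\tag{1.1}$$
where the subfunctions $f_i$ have Lipschitz Hessians and no derivatives are available. A *grey box* returns all of $f_1(x),\dots,f_m(x)$. A *black box* returns $f(x)$ alone.

The grey box underlies much of model-based nonsmooth derivative-free optimization (DFO), including approximate gradient sampling [7], manifold sampling [9], and the derivative-free $\mathcal{VU}$-algorithm of Hare, Planiden and Sagastizábal [8]. It allows each subfunction to be interpolated separately. With a black box, neighbouring values may come from different subfunctions, and the method is not told which. The analysis in [8] assumes a grey box, convexity and affinely independent active gradients, and it leaves rates and nonconvex objectives for later work. We drop all three assumptions and ask what the grey box contributes.

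For first-order oracles, methods that cannot see the individual subfunctions are known [4, 11, 12, 16]. The bounds in [4, 16] rest on a pigeonhole argument: among $m+1$ queries, two have the same active subfunction. This suggests that losing the grey box costs a factor $m$. For problem (1.1), we show that the true factor is a smaller power of $m$, and that the power depends on the dimension.

Let $N_G$ and $N_B$ be the worst-case numbers of grey-box and black-box calls needed for accuracy $\varepsilon$, under the assumptions of Section 1.2. Standard arguments give $N_G\asymp\varepsilon^{-n/3}$. Our main result, Theorem 5.3, states that for every $\eta>0$ and $\varepsilon\le c\,m^{-6}$,
$$m^{\frac{n+1}{n+5}-\eta}\ \lesssim\ \frac{N_B}{N_G}\ \lesssim\ m^{\frac n{n+2}}\log m,\qquad\text{and}\qquad \frac{N_B}{N_G}\lesssim m^{\frac37+\eta}\quad\text{if }n=2 .$$
Thus the exponent of $\varepsilon$ is that of smooth minimization, however degenerate the kinks of $f$ are. The exponent of $m$ is $1/3$ for $n=1$, is $3/7$ for $n=2$, and is $1-\Theta(1/n)$ in general. The lower bound uses nonconvex objectives and makes no claim about convex ones.

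In the hard instances, each subfunction is a family of thin ridges, and each possible location of the minimizer is covered by exactly one ridge. In the plane, this calls for many points, each on a line that stays away from the nearby others. Cohen, Pohoata and Zakharov [2] bounded such configurations in their work on Heilbronn's triangle problem, and Pohoata [15] showed that their exponent is sharp. We need a one-sided version of the bound and a periodic version of the example, and we prove both.

Section 2 collects the geometric estimates. Section 3 builds quadratic models from black-box values and states the algorithm. Section 4 bounds its complexity, Section 5 constructs the hard instances, and Section 6 discusses what remains open.

### 1.1 Notation

Norms are Euclidean or operator norms. We write $A\lesssim B$ or $A=O(B)$ if $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Constants may depend on $n$, on $\eta$ and on other named constants, but never on $m$, $\varepsilon$ or $f$. The constant in $\varepsilon\le c\,m^{-6}$ depends only on $n$. A *cell* is a cube of the grid of side $1/n$, so its diameter is at most 1.

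### 1.2 Assumptions

**Assumption 1.1.** The objective is the maximum of at most $m$ functions $f_i:\mathbb R^n\to\mathbb R$, where $m\ge2$ is known. Each $f_i$ satisfies $\|\nabla f_i\|\le1$ and has a 1-Lipschitz Hessian.

**Assumption 1.2.** The oracle returns exact values at any point of $\mathbb R^n$. Methods may be adaptive and randomized, and only oracle calls are counted.

For each oracle, the complexity is the least $N$ such that some method makes at most $N$ calls and, for every admissible $f$, returns an $\varepsilon$-optimal point of (1.1) with probability at least $2/3$.

We often replace $f_i$ by $D^3f_i(\cdot/D)$. The *rescaled* problem is posed on $\Omega=[0,D]^n$. Its Hessians are still 1-Lipschitz, its gradients are bounded by $D^2$, and the required accuracy is $D^3\varepsilon$.

## 2 Background and geometric estimates

### 2.1 The grey-box benchmark

The arguments of this subsection are classical; see [13].

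**Lemma 2.1.** *Let $F\ge0$ be admissible. Suppose there are $S$ admissible objectives with optimal value below $-\varepsilon$, and that at each point at most $K$ of them give an oracle answer different from that for $F$. Then the complexity is at least $2S/(3K)-1$.*

*Proof.* Fix the random choices of a method with $N$ calls. Run it on $F$, and regard its output as one more call. All but $K(N+1)$ of the objectives give the same answers, and on those the method fails. Averaging over the random choices gives $K(N+1)\ge2S/3$. ∎

**Proposition 2.2.** *For $\varepsilon\le c$, we have $N_G\asymp\varepsilon^{-n/3}$.*

*Proof.* Quadratic interpolation on cubes of side $c\varepsilon^{1/3}$ approximates all the $f_i$, and hence $f$, within $\varepsilon/2$. For the lower bound, apply Lemma 2.1 to $F=0$ and disjointly supported smooth wells of depth $2\varepsilon$ and radius $O(\varepsilon^{1/3})$. ∎

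### 2.2 Steep level sets

A smooth function can cross a given level steeply in only a small proportion of the cells. Set
$$\lambda_g(x)=\max\{\|\nabla^2g(x)\|,\ \|\nabla g(x)\|^{1/2}\}.$$

**Lemma 2.3.** *Let $g$ have a 1-Lipschitz Hessian, let $K$ be a constant, and let $1\le R\le D$. In a cube of side $D$, the set*
$$Z=\{x:\ \lambda_g(x)\ge R,\ \ |g(x)|\le K(\|\nabla g(x)\|+\|\nabla^2g(x)\|)\}$$
*meets $O(D^n/R)$ cells.*

*Proof.* We may assume $R$ is large. By Taylor's formula, $\lambda_g$ is 1-Lipschitz, and every cell meeting $Z$ lies in the analogous set with $R/2$ and a larger $K$. So it suffices to show that $Z$ has volume $O(R^{n-1})$ in each cube of side $cR$. Fix $x_0\in Z$ in such a cube and put $\Lambda=\lambda_g(x_0)$. Then $\lambda_g\le2\Lambda$ on the cube.

Suppose $\|\nabla g(x_0)\|=\Lambda^2$. For small $c$, one directional derivative is at least $\Lambda^2/2$ throughout the cube. Since $|g|\lesssim\Lambda^2$ on $Z$, each line in that direction meets $Z$ in length $O(1)$.

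Otherwise $\|\nabla^2g(x_0)\|=\Lambda$. Choose a well-conditioned basis of unit vectors near a leading eigenvector, so that the second derivative along each has constant sign and size $\asymp\Lambda$ on the cube. At each point of $Z$, the restriction $\phi$ of $g$ to one of these directions satisfies $|\phi|\le K'(|\phi'|+\Lambda)$. It remains to show that this inequality holds on length $O(1)$ of any such line.

The part where $|\phi'|\le K''\Lambda$ has length $O(1)$. On the two remaining intervals, the inequality gives $|\phi/\phi'|\le2K'$. For $K''$ large, wherever this bound holds we have
$$(\phi/\phi')'=1-(\phi/\phi')(\phi''/\phi')\ge1/2.$$
Hence it holds on length $O(1)$. ∎

### 2.3 Points in nearly convex position

The next count is a variant of the one behind polygonal approximation of convex curves [3].

**Lemma 2.4.** *Let $\gamma\gtrsim H\gtrsim1$. Let the points $p_j=(s_j,t_j)$ lie in a square of side $O(1)$, and let $|\alpha_j|\asymp\gamma$ and $|\beta_j|\lesssim H$. If*
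$$\alpha_j(s_l-s_j)+\beta_j(t_l-t_j)\le-1+O(H\|p_l-p_j\|^2)\qquad(l\ne j),$$
*then there are $O(\sqrt H)$ points.*

*Proof.* We may assume that all $\alpha_j$ are positive and that the square has small constant side. Divide the inequality by $\alpha_j$. Using it for $(j,l)$ and for $(l,j)$ gives $\|p_l-p_j\|\lesssim|t_l-t_j|$. Adding the two divided inequalities then gives
$$(b_l-b_j)(t_l-t_j)\gtrsim\frac1H,\qquad b_j=\frac{\gamma\beta_j}{H\alpha_j}+Ct_j=O(1).$$
Order the points by $t_j$. The bounded quantity $b_j+t_j$ increases by $\gtrsim H^{-1/2}$ at each step. ∎

### 2.4 A one-sided incidence bound

A triple $(x_j,y_j,\xi_j)$ represents a point of the plane and the line of slope $\xi_j$ through it. The height of point $l$ above line $j$ is
$$\Delta_{jl}=y_l-y_j-\xi_j(x_l-x_j).$$
For $x_0\in u\mathbb Z$, $\xi_0\in v\mathbb Z$ and $y_0\in uv\mathbb Z$, the conditions
$$x-x_0\in[0,u),\qquad \xi-\xi_0\in[0,v),\qquad y-y_0-\xi_0(x-x_0)\in[0,uv)$$
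define a *$(u,v)$-box*. These boxes partition $\mathbb R^3$. Two triples in one box satisfy $|\Delta_{jl}|\le2uv$. Conversely, for $k_1,k_2,k_3\ge1$, the triples $l$ with
$$|x_l-x_j|\le k_1u,\qquad|\xi_l-\xi_j|\le k_2v,\qquad|\Delta_{jl}|\le k_3uv\tag{2.1}$$
lie in $O(k_1k_2(k_2+k_3))$ boxes. Indeed, there are $O(k_1k_2)$ choices of $(x_0,\xi_0)$ and then $O(k_2+k_3)$ choices of $y_0$.

The theorem of [2] bounds the number of points by $O(w^{-3/2-\eta})$ when each line stays $w$ away from all the other points. Here the empty strip lies on one side of the line and extends in one direction only. Our proof follows the plan of [2], including the high–low method of [6].

**Theorem 2.5.** *Let $\eta>0$, $0<w\le1$ and $\mu\ge1$. Let $X$ be a finite family of triples in a fixed bounded set, such that*

(a) *no pair with $x_l>x_j$ has $\Delta_{jl}\in[w,2w]$;*

(b) *every $(u,v)$-box with $u,v\le1$ and $uv=w$ contains at most $\mu$ triples.*

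*Then $|X|\lesssim\mu w^{-3/2-\eta}$.*

*Proof.* Otherwise there is a sequence of families with $|X|w^{3/2+\eta}/\mu\to\infty$. By (b), $w\to0$ along it.

*Step 1: uniform box counts.* Let $\mathcal T=\{(a,b):a,b\ge0,\ a+b\le1\}$. Take $k$ rational points of $\mathcal T$ and the corresponding partitions into $(w^a,w^b)$-boxes. Each has at most $w^{-C}$ occupied boxes. Discard the triples lying in a box with fewer than $w^{C+1}|X|$ members.

By dyadic pigeonholing, there are numbers $M_\pi$ and a subfamily of size at least $\theta|X|$, with $\theta=(C'\log(1/w))^{-k}$, such that each box of partition $\pi$ meeting the subfamily originally had between $M_\pi$ and $2M_\pi$ members. Repeatedly empty any box with fewer than $\theta M_\pi/(2k)$ remaining members. This removes at most $\theta|X|/2$ triples. From now on we use only the remaining triples.

Let $k\to\infty$ slowly and pass to a subsequence. For each rational $(a,b)\in\mathcal T$, every occupied $(w^a,w^b)$-box then has
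$$|X|\,w^{g(a,b)+o(1)}\tag{2.2}$$
members, for some function $g$. By (2.1), $g$ extends to a Lipschitz function on $\mathcal T$, and (2.2) is an upper bound uniformly over $\mathcal T$. We have $g(0,0)=0$, and (b) gives $g\ge3/2+\eta$ on the edge $a+b=1$.

*Step 2: choice of scales.* Put $\varphi(a,b)=g(a,b)-\frac32(a+b)$. For a given $(a,b)$, write $\sigma(t)=\frac12[\varphi(a+t,b)+\varphi(a,b+t)]$. We claim that there are rational $a,b,t>0$ with $a+b+2t<1$ and
$$2\sigma(t)-\varphi(a+t,b+t)<\min_{t\le t'\le1-a-b}\sigma(t').\tag{2.3}$$
The condition is open, so real values suffice.

Let $p_0$ minimize $\varphi-\frac\eta2(a+b)$ on $\mathcal T$. It is not on the edge $a+b=1$. Define the Lipschitz function
$$\psi(p)=\min\{\varphi(p+(s,s)):\ s\ge0,\ p+(s,s)\in\mathcal T\}.$$
For small $e>0$ and $p'\in p_0+(0,e^2)^2$, the choice of $p_0$ gives
$$\psi(p'+(e,e))-\psi(p')\ge\eta e-O(e^2)>0.$$
By the theorems of Fubini and Rademacher, there is $p=(a,b)\in p_0+(0,2e)^2$ at which $\varphi$ and $\psi$ are differentiable and $\kappa=\partial_a\psi+\partial_b\psi>0$.

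We have $\psi(p)=\varphi(p)$, since otherwise $\psi$ would be constant on a diagonal segment starting at $p$. As $\psi\le\varphi$, their gradients agree at $p$. Thus, for small $s\in(0,e)$,
$$\sigma(s)=\varphi(p)+\tfrac12\kappa s+o(s)<\varphi(p)+\kappa s+o(s)=\psi(p+(s,s)).$$
Let $t$ minimize $\sigma$ on $[s,1-a-b]$. Then $\frac\eta2t\le\sigma(t)-\varphi(p_0)=O(e)$, so $a+b+2t<1$ if $e$ is small. Finally,
$$\varphi(p+(t,t))\ge\psi(p+(s,s))>\sigma(s)\ge\sigma(t),$$
which proves (2.3).

Set $u=w^a$, $v=w^b$ and $r=w^t$. For $\rho=w^{t'}$, let $M_0$, $M_1(\rho)$, $M_2(\rho)$ and $M_3$ be the values of $|X|w^g$ for boxes of sizes $(u,v)$, $(\rho u,v)$, $(u,\rho v)$ and $(ru,rv)$. Inequality (2.3) says that, for some $c>0$,
$$\frac{M_1(r)M_2(r)}{M_3}\ge w^{-c}\rho^{-3/2}\sqrt{M_1(\rho)M_2(\rho)}\qquad\Big(\frac w{uv}\le\rho\le r\Big).\tag{2.4}$$

*Step 3: many incidences at scale $r$.* Fix an occupied $(u,v)$-box. Let $Y'$ consist of the triples sharing a $(u,rv)$-box with one of its members. Let $Y$ consist of those sharing an $(ru,v)$-box with a member of $Y'$. Both families have size $M_0w^{o(1)}$.

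Change coordinates affinely so that the fixed box becomes $[0,1)^3$. This divides every $\Delta_{jl}$ by $uv$ and places $Y$ in a bounded set. We keep the old names for the boxes.

By (2.1), $M_1(r)\le w^{-o(1)}r^{-2}M_3$. Together with (2.4) at $\rho=r$, this gives $M_2(r)\ge w^{-c}M_3/r$. Again by (2.1), at most $w^{-o(1)}M_3/r$ members of one $(u,rv)$-box have their abscissae in a given interval of length $4r$. Hence at least a quarter of the ordered pairs $(j,j')$ in each such box satisfy $x_{j'}\ge x_j+2r$.

For each such pair in $Y'$, choose $l$ in the $(ru,v)$-box of $j'$. Then $x_l\ge x_j+r$ and
$$\Delta_{jl}=\Delta_{jj'}+\Delta_{j'l}+(\xi_{j'}-\xi_j)(x_l-x_{j'})=O(r).$$
A given $(j,l)$ arises from at most $w^{-o(1)}M_3/r$ choices of $j'$.

Divide the $x$-axis into intervals of length $r$. Let $Z_j\subset Y$ be the triples in the intervals strictly to the right of the one containing $x_j$, and put
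$$I(\rho,\chi)=\sum_{j\in Y}\sum_{l\in Z_j}\rho^{-1}\chi(\Delta_{jl}/\rho).$$
For a sufficiently wide smooth bump $\chi_0\ge0$ of integral 1, the count above gives
$$I(r,\chi_0)\ge w^{o(1)}M_0M_1(r)M_2(r)/M_3.\tag{2.5}$$

*Step 4: the incidences persist.* Let $\omega$ be smooth and compactly supported, with integral 0. We show that, for $w/(uv)\le\rho\le r$,
$$|I(\rho,\omega)|\le w^{-o(1)}M_0\,\rho^{-3/2}\sqrt{M_1(\rho)M_2(\rho)}.\tag{2.6}$$
For $Z\subset Y$, put $F_Z(\xi,z)=\sum_{l\in Z}\omega((y_l-\xi x_l-z)/\rho)$. Let $\zeta\ge0$ be a smooth cutoff equal to 1 near the range of slopes.

Expand $\iint|F_Z|^2\zeta(\xi)\,dz\,d\xi$. The integral in $z$ produces $\rho$ times the autocorrelation of $\omega$, which is the second derivative of a compactly supported function. Two points at distance $d\ge C\rho$ contribute only if their abscissae differ by $\gtrsim d$. In that case, two integrations by parts in $\xi$ bound their contribution by $O(\rho(\rho/d)^3)$. Closer pairs contribute $O(\rho)$. A square of side $\rho$ contains at most $w^{-o(1)}M_1(\rho)$ points, so
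$$\iint|F_Z|^2\zeta\le w^{-o(1)}\rho\,M_1(\rho)|Z|.$$
The same bound holds for $\rho\partial_\xi F_Z$, $\rho\partial_zF_Z$ and $\rho^2\partial_\xi\partial_zF_Z$, which have the same form with bounded weights.

Put $z_j=y_j-\xi_jx_j$. A square of side $\rho$ contains at most $w^{-o(1)}M_2(\rho)$ of the pairs $(\xi_j,z_j)$. The Sobolev inequality on these squares gives
$$\sum_{j\in Y}|F_Z(\xi_j,z_j)|^2\le w^{-o(1)}\rho^{-1}M_1(\rho)M_2(\rho)|Z|.$$
Each $Z_j$ is a disjoint union of $O(\log(1/w))$ dyadic blocks of intervals, and each triple lies in $O(\log(1/w))$ blocks. Summing over the blocks and applying Cauchy–Schwarz proves (2.6).

Now let $\chi_1$ be a smooth bump of integral 1 supported in $[1,2]$. By (a), $I(w/(uv),\chi_1)=0$. We can pass from $I(r,\chi_0)$ to this quantity in $O(\log(1/w))$ steps, first changing the bump and then changing the scale by factors of at most 2. Each difference satisfies (2.6), with uniform bounds on $\omega$. By (2.4), their sum is smaller than the bound in (2.5), a contradiction. ∎

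## 3 Quadratic models from black-box values

In Sections 3 and 4 we use the rescaled problem with $D=\lceil(10/\varepsilon)^{1/3}\rceil$, so accuracy 10 suffices. We assume $\varepsilon\le m^{-6}$, which gives $D\ge m^2$. The *label* $i(x)$ is the first index active at $x$. Labels appear only in the analysis.

**Subroutine 3.1 (Sampling a point).**

Step 0: Input $x\in\Omega$ and $h>0$.

Step 1: Evaluate $f$ at $x$, at $x+he_s$ and at $x+h(e_s+e_t)$, for $1\le s\le t\le n$. Let $T_x$ be the interpolating quadratic.

Step 2: Return $f(x)$ and $P_x(y)=T_x(y)-\frac16\|y-x\|^3-1$.

**End subroutine.**

Call $x$ *good* if $T_x$ and the second-order Taylor polynomial of $f_{i(x)}$ at $x$ differ by at most 1 on $\Omega$, both in value and in gradient. For good $x$ and $y\in\Omega$,
$$0\le f_{i(x)}(y)-P_x(y)\le2+\tfrac13\|y-x\|^3,\qquad\|\nabla f_{i(x)}(y)-\nabla P_x(y)\|\le1+\|y-x\|^2.\tag{3.1}$$

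**Lemma 3.2.** *The volume of the points of $\Omega$ that are not good tends to 0 as $h\to0$, uniformly over admissible $f$.*

*Proof.* For each pair of indices, apply Lemma 2.3 to $g(y)=(f_i-f_{i'})(hy)/(2h^3)$ with $R=h^{-1/4}$. Exclude $x$ if $x/h$ is within distance 2 of a zero of some such $g$ at which $\lambda_g\ge R$. The excluded volume is $O(m^2D^nh^{1/4})$.

Let $x$ be any other point, and let $i=i(x)$. If $f_{i'}>f_i$ somewhere within distance $2h$ of $x$, then the corresponding $g$ has a zero within distance 2 of $x/h$, and $\lambda_g<R$ there. Hence $|f_{i'}-f_i|\lesssim h^3R^2=h^{5/2}$ on that ball. The sampled values therefore agree with the Taylor polynomial of $f_i$ up to $O(h^{5/2})$. The error of $T_x$ on $\Omega$, in value and in gradient, is then $O(D^2h^{1/2})$. ∎

### 3.1 The black-box algorithm

Let $\tau$ be the least value of $f$ at the points sampled so far. A point $y$ is *live* if no sampled $x$ satisfies both $\|y-x\|\le m$ and $P_x(y)\ge\tau-4$. The live set can only shrink.

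Step 0: *Initialization.* Choose finite sets $S_0,S_1\subset\Omega$ in the interiors of the cells, with $|S_0|\lesssim D^nm^{4n}$. Every point of a cell must be within $m^{-4}/2$ of a point of $S_0$, and within $D^{-2}/2$ of a point of $S_1$, in that cell. Translate both sets by a vector drawn uniformly from a cube so small that no point changes cell and these distances at most double. By Lemma 3.2 and a union bound, choose $h$ so that all translated points are good with probability at least $9/10$. Sample one point of $S_0$.

Step 1: *Random phase.* While $S_0$ has more than $D^n/m$ live points, sample one of them uniformly at random.

Step 2: *Cutting-plane phase.* Let $y$ minimize $\max_xP_x$ over $S_1$, where $x$ ranges over the sampled points. If $\max_xP_x(y)\ge\tau-8$, output the best sampled point and stop. Otherwise, sample $y$ and repeat Step 2.

**End algorithm.**

If all translated points are good, then $f\ge\tau-8$ on $S_1$ at termination. Since $f$ is $D^2$-Lipschitz, the output is within 9 of optimal.

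### 3.2 Comparison with other methods

Step 2 is a second-order form of Piyavskii's method [14]. Gebken and Ulbrich [4] use maxima of Taylor polynomials as local models, with derivatives supplied by the oracle. Finite differences at a random point were used for convex functions in [10].

Step 2 alone, with the pigeonhole argument, would give $O(m\varepsilon^{-n/3})$ calls. Step 1 is what makes the dependence on $m$ sublinear. The step $h$ is very small, so exact values matter in our proof.

## 4 Complexity of the algorithm

We first reduce the count of samples to an extremal problem.

**Definition 4.1.** A *packing* consists of a level $\tau$ and distinct points $p_j\in\Omega$ with the following property. If $q_j$ is the second-order Taylor polynomial of $f_{i(p_j)}-\tau$ at $p_j$, then
$$q_j(p_j)\ge0,\qquad q_j(p_l)\le-2+\tfrac16\|p_l-p_j\|^3\quad\text{whenever }0<\|p_l-p_j\|\le m.\tag{4.1}$$
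Let $\nu\ge1$ be the largest size of a packing.

**Lemma 4.2.** *If all points of $S_0\cup S_1$ are good, the expected number of samples is $O(\nu\log m+D^n)$.*

*Proof.* In Step 1, let $S$ be the live part of $S_0$, and let $U=\{y\in S:f(y)<\tau\}$. Both sets decrease. If $|U|\ge|S|/2$, the next sample halves $|U|$ with probability at least $1/4$. The expected number of such iterations is $O(\log|S_0|)=O(D^n)$.

Otherwise, join two points of $S\setminus U$ if sampling one would make the other cease to be live. An independent set in this graph is a packing at level $\tau$. By Turán's theorem, the average degree is at least $|S\setminus U|/\nu-1$. A sampled point also removes itself, so a uniform sample from $S\setminus U$ removes at least $|S\setminus U|/(2\nu)$ points on average. A uniform sample from $S$ therefore removes at least $|S|/(8\nu)$.

It follows that $\log(|S|+D^n/m)$ decreases by at least $1/(16\nu)$ in expectation. Its total decrease is $O(\log m)$, so there are $O(\nu\log m)$ such iterations in expectation.

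Let $\tau_1$ be the level at the end of Step 1. Suppose Step 2 samples $y$, and let $y'\in S_0$ be in the same cell with $\|y-y'\|\le m^{-4}$. There are at most $D^n/m$ cells in which $y'$ can have survived Step 1. In the other cells, some Step 1 sample $x$ satisfies
$$\|y'-x\|\le m,\qquad P_x(y')\ge\tau_1-4,\qquad P_x(y)<\tau_1-8.$$
Some $z\in[y,y']$ then has $|P_x(z)-\tau_1|\le8$ and $\|\nabla P_x(z)\|\ge4m^4$. By (3.1), the function $g=f_{i(x)}-\tau_1$ satisfies $|g(z)|\le2m^4$ and $\|\nabla g(z)\|\ge m^4$. Lemma 2.3 with $R=m^2$ allows $O(D^n/m^2)$ such cells for each label. Step 2 therefore visits $O(D^n/m)$ cells.

If Step 2 samples $y$ with the same cell and label as an earlier sample $x$, then $P_x(y)\ge f(y)-3$. Since $y$ minimized the model, the algorithm stops at the next test. So Step 2 takes $O(D^n)$ samples. ∎

Two consequences of (4.1) will be used repeatedly. First, if $0<\|p_l-p_j\|\le1$, then $q_j(p_l)\le-1$ and $f_{i(p_j)}(p_l)<\tau$. Points with the same label are therefore more than 1 apart.

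Second, write $G_j=\nabla q_j(p_j)$ and $Q_j=\nabla^2q_j$. Unless $p_j$ is alone in its cell, $q_j(p_j)\le\|G_j\|+\|Q_j\|$. Let $1\le R\le m$, and apply Lemma 2.3 to each label. After discarding $O(mD^n/R)$ points, we may assume
$$\|Q_j\|\le R,\qquad\|G_j\|\le R^2,\qquad q_j(p_j)\le\|G_j\|+\|Q_j\|.\tag{4.2}$$

**Lemma 4.3.** *In every dimension, $\nu\lesssim m^{n/(n+2)}D^n$.*

*Proof.* Assume (4.2), and set $z_j=p_j+G_j/(3R)$ and $d=p_l-p_j$. If $0<\|d\|\le R$, then (4.1) gives $G_j^\top d\le-2+R\|d\|^2$. Adding the corresponding inequality for $(l,j)$ yields
$$(z_l-z_j)^\top d\ge\frac{4+R\|d\|^2}{3R}\ge R^{-1/2}\|d\|.$$
If $\|d\|>R$, then $\|z_l-z_j\|\ge R/3$. So the $z_j$ are separated by $\gtrsim R^{-1/2}$, and they lie in a cube of side $O(D)$. Hence $\nu\lesssim(m/R+R^{n/2})D^n$. Take $R=m^{2/(n+2)}$. ∎

For $n=2$ this gives the exponent $1/2$. The incidence bound improves it.

**Lemma 4.4.** *If $n=2$, then $\nu\lesssim m^{3/7+\eta}D^2$ for every $\eta>0$.*

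*Proof.* Assume (4.2) with $R=m^{4/7}$, so that $m/R=R^{3/4}=m^{3/7}$. We split the points into $(\log m)^{O(1)}$ classes and bound each class by $m^{O(\eta)}R^{3/4}D^2$.

Let $C_0$ be a large constant. The points with $\|G_j\|,\|Q_j\|\le C_0$ are separated by a constant, so there are $O(D^2)$ of them. Two cases remain.

*Case 1: $\|G_j\|\ge\max\{\|Q_j\|,C_0\}$.* Fix dyadic sizes $\|G_j\|\asymp G$ and $\max\{\|Q_j\|,\sqrt G\}\asymp A$, and fix the larger coordinate of $G_j$. Put $\rho=G/A$, so $1\lesssim\rho\lesssim A\lesssim R$. In a square of side $c\rho$, (4.1) gives
$$G_j^\top(p_l-p_j)\le-2+O(A\|p_l-p_j\|^2).$$
Rescale by $\rho$ and apply Lemma 2.4 with $\gamma=H=A\rho^2$. The square contains $O(\rho\sqrt A)$ points of the class, so the class has $O(\sqrt R\,D^2)$ points.

*Case 2: $\|Q_j\|\ge\max\{\|G_j\|,C_0\}$.* Fix $\|Q_j\|\asymp A$. The second derivative of $q_j$ has size $\asymp A$ in one of the directions at angles $0,\pi/4,\pi/2$. Fix that direction and rotate it to the vertical. Completing the square gives
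$$q_j(p_j+(x,y))=V_j+b_jt+\tfrac12a_jt^2+b_j'x+\tfrac12a_j'x^2,\qquad t=y-\xi_jx.$$
Here $|a_j|\asymp A$ and $|\xi_j|\lesssim1$, and the other coefficients are $O(A)$. After fixing signs and reflecting the axes, assume $b_j,b_j'\ge0$. Fix dyadic sizes
$$1+V_j+b_j^2/A\asymp H,\qquad1+|a_j'|\asymp B,$$
so $1\le H,B\lesssim A$. Put $W=\sqrt{H/A}$ and $\ell=\min\{1,\sqrt{H/B}\}$. Then $W\lesssim\ell$.

*An empty strip.* Either $1+V_j\gtrsim H$ or $b_jW\gtrsim H$. Hence, for small $c_1,c_2$ and for $t\in[c_1W,2c_1W]$ and $0\le x\le c_2\ell$,
$$q_j+1\ge c\,c_1H-O\big((c_1^2+c_2^2)H\big).$$
Fix the ratio $c_1/c_2$ so that $w=c_1W/(c_2\ell)\le1$. Then take both constants small enough that the right side is positive. Divide the plane into squares of side $c_2\ell$. After rescaling one square to unit size, the triples $(p_j,\xi_j)$ in it satisfy condition (a) of Theorem 2.5.

*Box counts.* Consider the triples in one $(u,v)$-box with $uv=w$. Map the parallelogram containing their points to the unit square, with coordinates $(s,t')$. For displacements,
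$$x=uc_2\ell s,\qquad t=c_1W(t'+\theta_js),\qquad|\theta_j|\le1.$$
Thus $q_j=V_j+\alpha_js+\beta_jt'+O(H(s^2+t'^2))$, where $\beta_j=c_1b_jW\lesssim H$ and $|\alpha_j|\lesssim A$.

If $\max\{|\alpha_j|,\beta_j\}\le c_3H$ with $c_3$ small, then $1+V_j\gtrsim H$. So $q_j>-1$ on a disc of constant radius, and there are $O(1)$ such points. Split the other points according to the larger of the two coefficients and its dyadic size. Lemma 2.4 bounds each part by $O(\sqrt H)$. Hence (b) holds with $\mu\lesssim\sqrt H\log m$.

By Theorem 2.5, the size of the class is at most a constant times
$$D^2\ell^{-2}\mu\,w^{-3/2-\eta}\lesssim m^{O(\eta)}A^{3/4}\ell^{-1/2}D^2.$$
This is the required bound if $B\le C_1H$, because then $\ell\gtrsim1$. Since $\ell^{-1/2}\le B^{1/4}$, it is also the required bound if $AB\le R$.

*Short ridges.* It remains to treat $B>C_1H$ and $AB>R$, where $C_1$ is a large constant. We show that each label contributes $O(D^2/(AB))$ points. The class then has $O(mD^2/R)$ points, as required.

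Fix $g=f_i-\tau$ and a square of side $cA$ containing a point of the class with label $i$. On a concentric square that is larger by a big constant factor, $g_{yy}$ has constant sign and size $\asymp A$, and $\|\nabla^2g\|\lesssim A$. Since $|g_y(p_j)|\lesssim A$, each relevant point is within vertical distance $O(1)$ of a zero of $g_y$. By the implicit function theorem, these zeros lie on one graph $y=Y(x)$, of slope $O(1)$, over the base of the smaller square.

Put $\phi(x)=g(x,Y(x))$. Along the graph,
$$\phi''=g_{xx}-g_{xy}^2/g_{yy},$$
and the right side is $O(1)$-Lipschitz on the larger square. At the abscissa of a relevant point we therefore have $|\phi''|\asymp B$ and $|\phi|\lesssim V_j+b_j^2/A\lesssim B$.

On an interval of length $cB$ containing such an abscissa, $\phi''$ keeps its sign and size. The set where $|\phi|\lesssim B$ is then contained in two intervals of length $O(1)$. Points with equal labels are 1-separated and lie near the graph, so the interval accounts for $O(1)$ points. This gives $O(A/B)$ points in each of $O(D^2/A^2)$ squares. ∎

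**Theorem 4.5.** *Under Assumptions 1.1 and 1.2, for $\varepsilon\le m^{-6}$,*
$$N_B\lesssim m^{n/(n+2)}(\log m)\,\varepsilon^{-n/3}.$$
*If $n=2$, then $N_B\lesssim m^{3/7+\eta}\varepsilon^{-2/3}$ for every $\eta>0$.*

*Proof.* Each sample costs $(n+1)(n+2)/2$ calls. Stop the algorithm after ten times the bound on the expected number of samples given by Lemmas 4.2–4.4. By Step 0 and Markov's inequality, it succeeds with probability at least $4/5$. ∎

## 5 Hard instances

The arithmetic ingredient is Behrend's sphere argument [1], placed on a torus in the spirit of [5].

**Lemma 5.1.** *Fix an integer $d\ge3$. For every large integer $T$ there are an integer $P\asymp T^d$, a set $\mathcal A$ with $T^{d/2-1}\lesssim|\mathcal A|\le T^{d/2}$, and integers $a_v,s_v\in[0,P)$ for $v\in\mathcal A$, such that*
$$\frac{s_v(a_v-a_{v'})}P\in\Big[\frac1{8T},\frac1{2n}\Big]+\mathbb Z\qquad(v\ne v').$$

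*Proof.* Choose distinct primes $p_1,\dots,p_d\in[T,2T]$, and let $P$ be their product. For integer vectors $v$ with $1\le v_k\le\sqrt{T/(2dn)}$, the quantity $E(v)=\sum_kv_k^2/p_k$ is at most $1/(2n)$. By pigeonholing, there is a set $\mathcal A$ of the stated size on which $E$ varies by at most $1/(4T)$.

Define $a_v$ by $a_v\equiv v_k\pmod{p_k}$ for all $k$, and put $s_v=P\sum_kv_k/p_k$. Modulo 1,
$$\frac{s_v(a_v-a_{v'})}P\equiv\sum_k\frac{v_k(v_k-v_k')}{p_k}=\frac{E(v-v')+E(v)-E(v')}2.$$
Since $1/(2T)\le E(v-v')\le1/(2n)$, the result follows. ∎

**Theorem 5.2.** *Under Assumptions 1.1 and 1.2, for every $\eta>0$ and $\varepsilon\le c\,m^{-6}$,*
$$N_B\gtrsim m^{\frac{n+1}{n+5}-\eta}\,\varepsilon^{-n/3}.$$

*Proof.* Since $N_B\ge N_G$, we may assume that $m$ is large. Take the data of Lemma 5.1, and put
$$\delta=\frac1{8TP},\qquad\rho=\frac\delta{3n},\qquad R=\rho^{-2}.$$
Note that $R$ is an integer.

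*Sites.* A *site of type* $\mathbf v=(v^1,\dots,v^{n-1})\in\mathcal A^{n-1}$ is a point with
$$x_k\in a_{v^k}/P+\mathbb Z\quad(k<n),\qquad x_n\in P^{-1}\mathbb Z.$$
The sites form a product $\Sigma_1\times\dots\times\Sigma_n$ of 1-periodic sets, with $M=P|\mathcal A|^{n-1}$ sites per unit cube. Define
$$L_{\mathbf v}(x)=x_n-\sum_{k<n}\frac{s_{v^k}}P\Big(x_k-\frac{a_{v^k}}P\Big).$$
At sites of type $\mathbf v$, we have $L_{\mathbf v}\in P^{-1}\mathbb Z$. At every other site, Lemma 5.1 gives $PL_{\mathbf v}\in[1/(8T),1/2]+\mathbb Z$, so
$$\operatorname{dist}(L_{\mathbf v},P^{-1}\mathbb Z)\ge\delta.\tag{5.1}$$

*Subfunctions.* Let $\phi(t)=R^3\sin^2(\pi t/R)$. Its third derivative is $O(1)$. With $t_*=\operatorname{dist}(t,R\mathbb Z)$,
$$4(t_*/\rho)^2\le\phi(t)\le\pi^2(t_*/\rho)^2.\tag{5.2}$$
Let $F$ be the maximum of the following functions:

- the *walls* $1-\phi(x_k-b)$, for $k\le n$ and $b\in\frac\rho4\mathbb Z\cap[0,R)$ with $\operatorname{dist}(b,\Sigma_k)\ge3\rho/4$;
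- the *ridges* $1-(\pi n)^{-2}\phi(L_{\mathbf v}(x)-b)$, for $\mathbf v\in\mathcal A^{n-1}$ and $b\in P^{-1}\mathbb Z\cap[0,R)$.

The *owner* of a site of type $\mathbf v$ is the ridge $(\mathbf v,b)$ with $L_{\mathbf v}\equiv b\pmod R$ at that site. The owner equals 1 there. By (5.1) and (5.2), every other subfunction is at most $-1$ there.

We have $F\ge0$ everywhere. Indeed, if $\operatorname{dist}(x_k,\Sigma_k)\ge\rho$ for some $k$, a wall is nonnegative at $x$. Otherwise every coordinate of $x$ is within $\rho$ of that of a site. Then $L_{\mathbf v}$ differs from its value at the site by at most $n\rho$, and the owner is nonnegative at $x$.

*Hidden minimizers.* Fix a smooth bump $\beta\ge0$ supported in the unit ball, with $\beta(0)=1$. For a site $\sigma$, obtain $F_\sigma$ by subtracting $2\beta(\cdot-\sigma)$ from its owner. Then $F_\sigma(\sigma)=-1$.

If $F_\sigma(x)\ne F(x)$, then $\|x-\sigma\|\le1$ and the owner of $\sigma$ is the only active subfunction of $F$ at $x$. A ridge owns $O(1)$ sites in a unit ball. So each $x$ distinguishes only $O(1)$ of the $F_\sigma$ from $F$.

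*Parameters.* The number of subfunctions is at most
$$4nR^{3/2}+MR\le C\,T^{(n+5)d/2+3},$$
while $M\gtrsim T^{(n+1)d/2-n}$. Choose $d$ large in terms of $n$ and $\eta$, and then the largest $T$ for which the displayed bound is at most $m$. This gives $M\gtrsim m^{(n+1)/(n+5)-\eta}$ and $R\le m$.

All subfunctions, including the modified ones, have third derivatives $O(1)$ and gradients $O(R^2)$, with constants depending only on $n$. Replace each subfunction $g$ by $c'D^{-3}g(D\,\cdot)$, where $c'$ is small and $c'D^{-3}=2\varepsilon$. For $\varepsilon\le c\,m^{-6}$ we have $D\ge m\ge R$, so Assumption 1.1 holds. There are $\gtrsim MD^n$ sites in $[0,D]^n$, and Lemma 2.1 completes the proof. ∎

Proposition 2.2 and Theorems 4.5 and 5.2 together give the main result.

**Theorem 5.3.** *Fix $n\ge1$ and $\eta>0$. Under Assumptions 1.1 and 1.2, for all $m\ge2$ and $0<\varepsilon\le c\,m^{-6}$, we have $N_G\asymp\varepsilon^{-n/3}$ and*
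$$m^{\frac{n+1}{n+5}-\eta}\lesssim\frac{N_B}{N_G}\lesssim m^{\frac n{n+2}}\log m.$$
*Moreover, as $m\to\infty$, uniformly over this range of $\varepsilon$,*
$$\frac{N_B}{N_G}=m^{1/3+o(1)}\quad(n=1),\qquad\frac{N_B}{N_G}=m^{3/7+o(1)}\quad(n=2).$$

## 6 Conclusion

For randomized global minimization of finite-max functions with Lipschitz Hessians, in fixed dimension and at high accuracy, exact black-box values achieve the same order in $\varepsilon$ as the grey box. The grey box saves a power of the number of subfunctions. That power is less than one in every dimension and tends to one as the dimension grows. We have determined it on the line and in the plane.

For $n\ge3$, a gap remains between $(n+1)/(n+5)$ and $n/(n+2)$. The lower bound is the correct one in both settled cases, and it is natural to ask whether this persists. Our upper bounds use randomization and exact values. The corresponding questions for deterministic methods and for noisy oracles are not answered here.
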